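# Dynamical universality of diffusion distance feedback for clustering and visualization

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonalization method of Ryner and Karlsson repeatedly reweights a Markov kernel by its own diffusion distance. We show that its row stochastic form is dynamically universal. Fix any positive feedback strength, any affinely independent point set $Y$, and any continuous vector field pointing into a ball. Points can be added to $Y$, in a space of higher dimension, so that the iteration started from the Gaussian prior takes approximate Euler steps of that field forever after a transient. Meanwhile the diffusion distances on $Y$ follow, to any given accuracy, a prescribed Euclidean configuration that depends continuously on the state. Consequently, for every feedback strength the method fails to converge on an open set of data, where it descends no continuous objective. By moving one repeated data point we can make it display any infinite sequence of partitions of $Y$. The data sets that we construct are large, high dimensional and of very uneven density. The doubly stochastic form, in contrast, converges for every finite data set with a Gaussian prior.

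## 1 Introduction

Many clustering methods improve a similarity matrix by feeding it back into itself. Examples are blurring mean shift [3], Markov clustering [5], diffusion condensation [8] and iterated embedding and reweighting [9]. Their output is read off once the iteration has settled, so the first question about each of them is whether it settles.

Ryner and Karlsson [12] proposed such a method based on diffusion maps [4]. A prior kernel is multiplied by a Gaussian function of the current diffusion distance, and the rows are normalized. They study convergence when the feedback is weak enough for the given prior, and they report more erratic behavior when it is strong. For a doubly stochastic variant they identify an objective function. For the main, row stochastic method they leave open both the existence of an objective and the behavior outside the contractive regime.

One might expect that, for a positive definite prior, the worst that can happen is the coexistence of several fixed points, perhaps with oscillations for exceptional data. In this paper we show that the method can imitate any flow that points into a ball, and that it does so robustly. The cause is the stationary distribution, which changes with the iterates. The stationary weight of a point lying between two groups can respond to one group and, to first order, ignore the other. Such a point transmits influence in one direction only, and from these one-way couplings we assemble arbitrary vector fields.

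### 1.1 Our contribution

For every feedback strength $c>0$, with the Gaussian prior and the initialization proposed in [12], we prove the following.

- Every affinely independent set $Y$ can be enlarged so that the method follows an approximate solution of a given inward pointing vector field for all time. The diffusion distances on $Y$ approximate a prescribed function of that solution (Theorem 3.1).
- This happens on an open set of data sets (Theorem 4.1). The method therefore does not converge for generic data, and in general it has no continuous strict Lyapunov function (Corollary 5.1).
- If the points of $Y$ are replaced by large clouds with orthogonal noise of a suitable size, the added points can be a vanishing fraction of the data (Theorem 4.2).
- Along one continuous path of data sets, every infinite sequence of partitions of $Y$ appears in the diffusion distances (Corollary 5.2).

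A standard descent argument shows that the doubly stochastic normalization excludes all of this (Proposition 4.3).

## 2 Background

This section fixes notation and describes the earlier ideas that we use.

### 2.1 Diffusion maps and the feedback iteration

A *data set* $X$ is a finite list of points in a Euclidean space, with repetitions allowed. Let $k(x,y)=e^{-|x-y|^2}$, and let $q$ be $k$ with its rows normalized. For a positive stochastic matrix $p$ with stationary distribution $\pi$, the squared diffusion distance is
$$
L_p(x,x')=\sum_{y\in X}\frac{(p(x,y)-p(x',y))^2}{\pi(y)} .
$$
The iteration of [12], whose parameter $c_2$ we call $c$, is
$$
p_0=q,\qquad p_{n+1}=f(p_n),\qquad f(p)(x,y)=\frac{q(x,y)e^{-cL_p(x,y)}}{\sum_{y'}q(x,y')e^{-cL_p(x,y')}} .\tag{1}
$$
The diffusion coordinates of the result, whose squared distances are $L_p$, are then clustered or plotted.

### 2.2 Realization of dynamical systems

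Realizing prescribed dynamics inside a restricted class of systems goes back to Smale's work on competing species [14]. It has been done for parabolic equations [11, 15] and for recurrent neural networks [6]. We use three ideas from this literature.

- Weakly coupled units near a saddle-node reduce to a system of Riccati equations [7].
- Fast hidden units can supply the nonlinearity of a slow system [15].
- Ridge functions of a smooth nonpolynomial function span a dense set [10].

For a neural network the couplings are free parameters. In (1) they all come from one symmetric kernel, which must be generated by Euclidean distances, and the initial state is fixed by that same kernel. Overcoming these constraints is the new part of the argument.

## 3 Main approach

A *task* consists of:

- affinely independent points $Y=\{y_1,\dots,y_m\}$;
- a closed ball $B\subset\mathbb R^d$ about the origin, and a continuous $F:B\to\mathbb R^d$ with $F(z)\cdot z<0$ on $\partial B$;
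- continuous maps $\Xi_1,\dots,\Xi_m$ from $B$ to a Euclidean space;
- a starting point $z^0\in B$ and an accuracy $\delta>0$.

Put $D_{ab}(z)=|\Xi_a(z)-\Xi_b(z)|^2$. A data set containing an isometric copy of $Y$ *performs* the task if the following holds. There are $\varepsilon\in(0,\delta)$, a time $n_0$, and a fixed affine function of $L_{p_n}$, denoted $z_n$, such that $|z_{n_0}-z^0|<\delta$ and, for all $n\ge n_0$ and all $a,b$,
$$
z_n\in B,\qquad |z_{n+1}-z_n-\varepsilon F(z_n)|<\delta\varepsilon,\qquad |L_{p_n}(y_a,y_b)-D_{ab}(z_n)|<\delta .\tag{2}
$$

**Theorem 3.1.** *For every $c>0$, every task is performed by some data set. The data set can be chosen to depend on $z^0$ only through the position of one repeated point. This position is continuous in $z^0$, while $\varepsilon$, $n_0$ and the affine function do not depend on $z^0$.*

We first derive a simple limit of the map (1). We then reduce $F$ to a Riccati system, build that system inside the limit map, and attach an initial state and an output.

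### 3.1 A limit of the feedback map

Copies of a point keep identical rows under (1), and merging them does not change $L_p$. We may therefore work with sites $x_i$ of multiplicity $\omega_i$, for $i\in I\cup\{o\}$. The site $x_o=0$ is called the *hub*. As the state we use the Gram matrix
$$
G_{ij}=\tfrac c2\big(L_p(x_i,x_o)+L_p(x_j,x_o)-L_p(x_i,x_j)\big),
$$
whose row and column $o$ vanish. Put
$$
b_l=\omega_le^{-|x_l|^2-G_{ll}},\qquad \rho_{il}=e^{2x_i\cdot x_l+2G_{il}},\qquad d_i=\sum_l b_l\rho_{il},\qquad Z=\sum_l b_ld_l .
$$
Then $\omega_i\omega_l\,k(x_i,x_l)e^{-cL_p(x_i,x_l)}=b_ib_l\rho_{il}$. Hence the next kernel is $P_{il}=b_l\rho_{il}/d_i$, with stationary distribution $\pi_l=b_ld_l/Z$ and Gram matrix
$$
T(G)_{ij}=cZ\sum_l\frac{b_l}{d_l}\Big(\frac{\rho_{il}}{d_i}-\frac1{d_o}\Big)\Big(\frac{\rho_{jl}}{d_j}-\frac1{d_o}\Big).\tag{3}
$$
The Gram matrices of the $p_n$ are thus $G_n=T(G_{n-1})$, with $G_{-1}=0$.

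Formula (3) makes sense for every symmetric matrix indexed by $I$ and all real weights $\omega_i\ge0$ with $\omega_o>0$. It is unchanged when all weights are multiplied by one constant.

For a nonnegative $I\times I$ matrix $\Phi$, not necessarily symmetric, define
$$
S_\Phi(G)_{ij}=\sum_{l\in I}\Phi_{il}\Phi_{jl}\,e^{2G_{il}+2G_{jl}-G_{ll}} .\tag{4}
$$

**Lemma 3.2.** *Let $\Phi_{il}=\mu_i\nu_le^{2\mathbf a_i\cdot\mathbf a_l}$, where $\mu_i>0$, $\nu_l\ge0$, and the $\mathbf a_i$ are vectors. For $R>0$ put $\Lambda=e^{2R^2}$, $\omega_o=1$ and*
$$
x_i=\Big(\mathbf a_i,\;R+\frac{\log\mu_i}{2R}\Big),\qquad \omega_i=\frac{\nu_i^2e^{|x_i|^2}}{c\Lambda^2\mu_i^2}.
$$
*Then $T\to S_\Phi$ as $R\to\infty$, uniformly for bounded $G$ and bounded $\mathbf a_i$.*

*Proof.* For $i,l\in I$ we have $e^{2x_i\cdot x_l}=\Lambda\mu_i\mu_le^{2\mathbf a_i\cdot\mathbf a_l}(1+O(R^{-2}))$ and $b_l=O(\Lambda^{-2})$. So $d_i$, $d_o$ and $Z$ are $1+O(\Lambda^{-1})$, and the term $l=o$ in (3) tends to zero. For $l\ne o$,
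$$
\sqrt{cb_l}\,(\rho_{il}/d_i-1/d_o)\to\Phi_{il}e^{2G_{il}-G_{ll}/2}.\qquad\square
$$

Call $\Phi$ *admissible* if $\Phi_{il}=\mu_i\nu_le^{\Gamma_{il}}$, where $\mu,\nu>0$ and $\Gamma-\mathrm{Id}$ is symmetric positive definite. Call it *attainable* if it is a limit of admissible matrices.

**Lemma 3.3.** *An attainable matrix remains attainable when we add an index whose column is zero and whose row is an arbitrary nonnegative vector on the old indices. The same holds with rows and columns interchanged.*

*Proof.* It suffices to treat an admissible matrix and a positive row $(\varphi_l)$. For the new index $*$, set $\mu_*=1$ and $\Gamma_{*l}=\Gamma_{l*}=\log(\varphi_l/\nu_l)$. Take $\Gamma_{**}$ so large that $\Gamma-\mathrm{Id}$ stays positive definite, and let $\nu_*\to0$. The second statement follows because admissibility is preserved by transposition. $\square$

Lemma 3.3 produces only acyclic dependencies. Feedback loops are harder, since an admissible matrix satisfies $\Phi_{il}\Phi_{li}\le\Phi_{ii}\Phi_{ll}$. We will use weak loops between units that are very sensitive.

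### 3.2 Reduction to a Riccati system

Products, squares and exponentials of vectors are taken componentwise. A *Riccati field* on $\mathbb R^N$ is a field
$$
V(\xi)=r+\xi^2+C\xi,\qquad r\in\mathbb R^N,\quad C\in\mathbb R^{N\times N}.
$$
We write $\xi=(z,\zeta)$ with $z\in\mathbb R^d$, and $V_z$ for the first $d$ components of $V$.

**Lemma 3.4.** *Let $B$ and $F$ be as in a task, let $\psi_\gamma$ be finitely many positive continuous functions on $B$, and let $\eta>0$. There are a Riccati field with $N>d$, a compact set $\mathcal B\subset B\times\mathbb R^{N-d}$, linear forms $\lambda_\gamma$ and a number $\eta_1>0$ with the following properties.*

1. *On $\mathcal B$ we have $|V_z(\xi)-F(z)|<\eta$ and $|\lambda_\gamma(\xi)-\log\psi_\gamma(z)|<\eta$.*
2. *If $\xi\in\mathcal B$, $0<\varepsilon\le\eta_1$ and $|V'-V(\xi)|\le\eta_1$, then $\xi+\varepsilon V'\in\operatorname{int}\mathcal B$.*
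3. *There is a continuous map $\iota:\operatorname{int}B\to\operatorname{int}\mathcal B$ of the form $\iota(z)=(z,\zeta(z))$.*

*Proof.* The functions $\sqrt\ell$, with $\ell$ affine and positive on $B$, span a dense subspace of $C(B)$. Indeed, their closed span contains all $t$-derivatives of $\sqrt{1+t\,\mathbf a\cdot z}$ at $t=0$. These are nonzero multiples of the powers of $\mathbf a\cdot z$, which span the polynomials.

Decrease $\eta$ so that every field within $\eta$ of $F$ points strictly inward on $\partial B$. Choose finitely many $\ell_k$ and vectors $\mathbf b_k$ such that $-\sum_k\mathbf b_k\sqrt{\ell_k(z)}$ is within $\eta/2$ of $F(z)-z^2$. Include enough $\ell_k$ to approximate each $\log\psi_\gamma$ within $\eta/2$ as well. For $\tau,\eta'>0$ define
$$
V_z=z^2+\tau\sum_k\mathbf b_k\zeta_k,\qquad V_{\zeta_k}=\zeta_k^2-\tau^{-2}\ell_k(z),
$$
$$
\varphi_k=\tau\zeta_k+\sqrt{\ell_k(z)},\qquad \mathcal B=\{z\in B,\ |\varphi_k|\le\eta'\text{ for all }k\}.
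$$
Obtain $\lambda_\gamma$ by replacing $\sqrt{\ell_k}$ with $-\tau\zeta_k$ in the approximation of $\log\psi_\gamma$. Property 1 holds for small $\eta'<\min_{k,z}\sqrt{\ell_k(z)}$, whatever the value of $\tau$. Property 3 follows by setting all $\varphi_k=0$.

On $\mathcal B$ the derivative of $\varphi_k$ along $V$ is $\tau^{-1}\varphi_k(\varphi_k-2\sqrt{\ell_k})+O(1)$, uniformly in $\tau$. For small $\tau$, the field therefore points strictly inward across each of the finitely many smooth constraints defining $\mathcal B$. Property 2 follows by compactness. $\square$

### 3.3 One-way couplings

Fix a Riccati field on $\mathbb R^N$ with $N\ge2$. We construct a matrix $\Phi$ on an index set called the *core*, which consists of $N$ *units* and a number of *links*.

For each ordered pair $(j,k)$ of distinct units and each $\bar v\in\{\frac18,\frac14\}$ there are two links $i$ with target $j$ and source $k=k(i)$. One is a *relay*, with a strength $\beta_i\ge0$ to be chosen. The other is a *sensor*, with $\beta_i=0$. For both we write $i\sim j$ and $i\sim k$, and we set
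$$
\bar v_{ij}=\tfrac16,\qquad \bar v_{ik}=\bar v .
$$

Let $\chi\in\mathbb R^N$ be a parameter near $\bar\chi=(3e)^{-1}\mathbf 1$. Define a symmetric matrix $\kappa$ by
$$
\kappa_{jj}=\sqrt{\chi_j}\ \text{ for units }j,\qquad \kappa_{ij}=\kappa_{ji}=\sqrt3\,\bar v_{ij}e^{1/6-2\bar v_{ij}}\ \text{ whenever }i\sim j,
$$
with all other entries equal to $1$. With orthonormal vectors $\mathbf e_l$, put
$$
\begin{aligned}
\mathbf a_j&=\sqrt{3/10}\;\mathbf e_j,&&\mu_j=\nu_j=1&&\text{for a unit }j,\\
\mathbf a_i&=\tfrac12(\mathbf a_j+\mathbf a_k)+\sqrt{1/20}\;\mathbf e_i,&&\mu_i=\varepsilon^{-1/5},\ \nu_i=\sqrt{\beta_i}\,\varepsilon^{3/10}&&\text{for a link }i\sim j,k,
\end{aligned}
$$
and let
$$
\Phi_{ll'}=\mu_l\nu_{l'}\kappa_{ll'}\,\varepsilon^{|\mathbf a_l-\mathbf a_{l'}|^2}.
$$
This matrix is attainable for small $\varepsilon$. Indeed, we may take $\Gamma_{ll'}=2\log(1/\varepsilon)\,\mathbf a_l\cdot\mathbf a_{l'}+\log\kappa_{ll'}$, and the $\mathbf a_l$ are linearly independent.

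The squared distance between two units is $3/5$. From a link it is $1/5$ to its two ends and $1/2$ to any other unit. Hence, for $i\sim j$,
$$
\Phi_{jj}=\sqrt{\chi_j},\qquad \Phi_{ij}=\kappa_{ij},\qquad \Phi_{ji}=\sqrt{\varepsilon\beta_i}\,\kappa_{ij}.
$$
All other entries are $O(\varepsilon^{3/5})$ in the row of a unit and $O(\varepsilon^{1/10})$ in the row of a link. The columns of sensors vanish.

Write $u_j=G_{jj}$ for units, and collect all remaining entries of $G$ in a vector $w$. Among them are $v_{ij}=G_{ij}$ for $i\sim j$, and $t_i=G_{ii}$ for links. The map (4) takes the form
$$
u'=\chi e^{3u}+\varepsilon h_\varepsilon(u,w),\qquad w'=g_\varepsilon(u,w,\chi).
$$
By the bounds on the entries, $h_\varepsilon$ and $g_\varepsilon$ converge as $\varepsilon\to0$, locally uniformly with all derivatives. The limit of $h_\varepsilon$ is
$$
h_{0,j}=\sum_{i\sim j}\beta_i\kappa_{ij}^2e^{4v_{ij}-t_i}.
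$$
The limit $g_0$ depends on $w$ only through $v$, and two of its groups of components are
$$
v_{ij}'=\kappa_{ij}\sqrt{\chi_j}\,e^{2v_{ij}+u_j},\qquad t_i'=\sum_{j\sim i}\kappa_{ij}^2e^{4v_{ij}-u_j}.\tag{5}
$$

At $\chi=\bar\chi$, the uncoupled map $u\mapsto\chi e^{3u}$ has a saddle-node at $\bar u=\frac13\mathbf 1$. There the first equation in (5) reads
$$
v_{ij}'=\bar v_{ij}e^{2(v_{ij}-\bar v_{ij})}.\tag{6}
$$
So $g_0(\bar u,\cdot,\bar\chi)$ has a fixed point $\bar w$ with components $\bar v_{ij}$ and $\bar t_i=\sum_{j\sim i}3\bar v_{ij}^2$. At this point put
$$
A=D_wg_0,\qquad M=(\mathrm{Id}-A)^{-1}D_ug_0,\qquad H=D_wh_0,\qquad \bar h=h_0(\bar w).
$$
The nonzero eigenvalues of $A$ are $2\bar v_{ij}\le\frac12$. Fix a norm on $w$ in which $\|A\|\le\frac34$.

Differentiating (5) gives
$$
(M\xi)_{v_{ij}}=\frac{\bar v_{ij}}{1-2\bar v_{ij}}\,\xi_j,\qquad (M\xi)_{t_i}=\sum_{j\sim i}\sigma(\bar v_{ij})\xi_j,\qquad \sigma(v)=\frac{3v^2(6v-1)}{1-2v}.
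$$
The key fact is that $\sigma(\frac18)<\sigma(\frac16)=0<\sigma(\frac14)$. With $\sigma_i=\sigma(\bar v_{i,k(i)})$ we obtain
$$
(M\xi)_{t_i}=\sigma_i\,\xi_{k(i)} .\tag{7}
$$
Thus the weight $e^{-t_i}$ of a link responds to its source, with either sign, and not to its target. It follows that
$$
(HM\xi)_j=\sum_{i\sim j}3\beta_i\bar v_{ij}^2e^{1/3-\bar t_i}\Big(\frac{4\bar v_{ij}}{1-2\bar v_{ij}}\,\xi_j-\sigma_i\xi_{k(i)}\Big).
$$
Only the two relays with target $j$ and source $k$ contribute to the off-diagonal entry $(HM)_{jk}$, and they contribute with opposite signs. We can therefore choose the strengths $\beta_i\ge0$, and then $\theta\in\mathbb R^N$, so that
$$
HM+3\operatorname{diag}(\theta-\bar h)=C.
$$

It remains to tune $\chi$. Put $u^\varepsilon=\bar u+\varepsilon\theta$, and solve
$$
\chi e^{3u^\varepsilon}+\varepsilon h_\varepsilon(u^\varepsilon,w^\varepsilon)=u^\varepsilon+\tfrac23\varepsilon^2r,\qquad g_\varepsilon(u^\varepsilon,w^\varepsilon,\chi)=w^\varepsilon\tag{8}
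$$
for $(\chi,w^\varepsilon)$. At $\varepsilon=0$ the pair $(\bar\chi,\bar w)$ is a solution, and the Jacobian is block triangular and invertible. The implicit function theorem gives solutions tending to $(\bar\chi,\bar w)$ as $\varepsilon\to0$. We use this $\chi$ from now on, and introduce coordinates $(\xi,E)$ by
$$
u=u^\varepsilon+\tfrac23\varepsilon\xi,\qquad w=w^\varepsilon+\tfrac23\varepsilon(M\xi+E).
$$

**Lemma 3.5.** *As $\varepsilon\to0$, the core map has the following properties.*

1. *Uniformly for bounded $(\xi,E)$,*
$$
\xi'=\xi+\varepsilon\big(V(\xi)+HE+o(1)\big),\qquad E'=AE+o(1).
$$
2. *Suppose that $\xi_0$ is bounded and $w_0\to w^*$, where $v^*_{ij}<\bar v_{ij}$ for all $i\sim j$. Let $n_1=\lceil\varepsilon^{-1/2}\rceil$. Then $\xi_{n_1}=\xi_0+\Delta+o(1)$ and $E_{n_1}=o(1)$, where $\Delta$ is independent of $\xi_0$ and $\varepsilon$. The errors are uniform over families for which the hypotheses hold uniformly.*

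*Proof.* By (8), $\chi e^{3u^\varepsilon}=\bar u+\varepsilon(\theta-\bar h)+o(\varepsilon)$. Also $e^{3(u-u^\varepsilon)}=1+2\varepsilon\xi+2\varepsilon^2\xi^2+O(\varepsilon^3)$. For bounded $\xi$ and arbitrary $w$ this gives
$$
\xi'=\xi+\varepsilon\big(r+\xi^2+3(\theta-\bar h)\xi+o(1)\big)+\tfrac32\big(h_\varepsilon(u,w)-h_\varepsilon(u^\varepsilon,w^\varepsilon)\big).\tag{9}
$$
For bounded $E$ the last term is $\varepsilon(HM\xi+HE+o(1))$, because $h_0$ does not depend on $u$. Linearizing $g_\varepsilon$ and using $D_ug_0+AM=M$ gives $M\xi'+E'=M\xi+AE+o(1)$. This proves part 1.

For part 2, let $w_n^*$ be the orbit of $w^*$ under $g_0(\bar u,\cdot,\bar\chi)$. The increasing convex map (6) has slope less than one at $\bar v_{ij}$, so orbits starting below $\bar v_{ij}$ increase to it. Hence $w_n^*\to\bar w$.

Fix $K_1$, and consider the times up to which $|\xi_n|\le K_1$. For each fixed $n$ we have $w_n\to w_n^*$. After a number of steps independent of $K_1$ and of small $\varepsilon$, the orbit is therefore well inside a ball about $\bar w$ on which $\|D_wg_\varepsilon\|\le\frac78$. From then on,
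$$
\|w_{n+1}-w^\varepsilon\|\le\tfrac78\|w_n-w^\varepsilon\|+O(\varepsilon).
$$
Together with (9), this yields
$$
\|w_n-w^\varepsilon\|+|\xi_{n+1}-\xi_n|\le K_0(7/8)^n+O(\varepsilon),
$$
where $K_0$ does not depend on $K_1$. With $K_1=\sup|\xi_0|+8K_0+1$, the bound $|\xi_n|\le K_1$ thus persists up to time $n_1$.

Summing (9) and using dominated convergence gives the claim for $\xi_{n_1}$, with
$$
\Delta=\tfrac32\sum_{n\ge0}\big(h_0(w_n^*)-\bar h\big).
$$
Finally, $E_n$ is bounded for $n_1/2\le n\le n_1$, so part 1 gives $E_{n_1}=o(1)$. $\square$

### 3.4 Initial state and output

We now enlarge the core so that it performs the task, in a form that tolerates errors.

**Proposition 3.6.** *For every task there is a matrix $\Phi=\Phi(z^0)$, whose indices include $a=1,\dots,m$, together with a bounded set $\mathcal G$ and a number $\varkappa>0$, such that the following holds. Every finite or infinite sequence of symmetric matrices with*
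$$
G_{-1}=0,\qquad \|G_n-S_\Phi(G_{n-1})\|\le\varkappa\tag{10}
$$
*stays in $\mathcal G$ and, for as long as it is defined, satisfies $|z_{n_0}-z^0|<\delta$ and (2). Here $z_n$ is the $z$-coordinate of the core block of $G_n$, and $L_{p_n}(y_a,y_b)$ is read as $(G_{aa}+G_{bb}-2G_{ab})/c$ at $G=G_n$. None of $\mathcal G,\varkappa,\varepsilon,n_0$ depends on $z^0$.*

*Proof.* **The core.** Take a fine partition of unity on $B$, and perturb its members to be strictly positive. Sample the $\Xi_a$ at one point for each member, and translate all samples into the positive orthant. Treating each coordinate separately, we obtain positive continuous functions $\psi_\gamma$ and positive numbers $\Xi_{a\gamma}$ with
$$
\Big|\sum_\gamma(\Xi_{a\gamma}-\Xi_{b\gamma})^2\psi_\gamma(z)-D_{ab}(z)\Big|<\delta/2\qquad(z\in B).\tag{11}
$$
Apply Lemma 3.4 with a small $\eta$, and build the core for the resulting field. Then choose $\eta_2$ small, and then $\varepsilon$ small. By Lemmas 3.4 and 3.5, the core map sends
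$$
\mathcal K=\{\xi\in\mathcal B,\ \|E\|\le\eta_2\}
$$
into its interior, and $|z'-z-\varepsilon F(z)|<\delta\varepsilon$ on $\mathcal K$.

**The starter.** Add two indices $s,s'$. The only new nonzero entries are $\Phi_{ss'}=\sqrt\Theta$, with $\Theta$ large, and the entries $\Phi_{js}$ for units $j$, defined by
$$
\Phi_{js}^2=u_j^\varepsilon+\tfrac23\varepsilon\xi_{0,j}-\sum_{l\in\text{core}}\Phi_{jl}^2 .\tag{12}
$$
For bounded $\xi_0$ the right side tends to $\frac13-\frac1{3e}>0$.

The state $S_\Phi(0)=\Phi\Phi^{\mathsf T}$ has $\xi$-coordinate $\xi_0$. Its $w$-coordinate has a limit $w^*$ that is independent of $\xi_0$, and $v^*_{ij}=\bar v_{ij}e^{-2\bar v_{ij}-1/3}<\bar v_{ij}$. From this time on $G_{ss}=\Theta$ and $G_{js}=0$, so the starter changes the core map by only $O(e^{-\Theta})$.

Choose $\xi_0=\iota((1-\eta)z^0)-\Delta$, and take $\Theta$ large after $\varepsilon$ has been fixed. By Lemma 3.5, the core state at time $n_1$ lies in $\operatorname{int}\mathcal K$ and satisfies $|z_{n_1}-z^0|<\delta/2$, for all $z^0\in B$.

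**The output.** The $\sigma_i$ take both signs for each source, so we can write
$$
\lambda_\gamma(\xi)=\sum_{i\text{ sensor}}\lambda_{\gamma i}\,\sigma_i\xi_{k(i)},\qquad\lambda_{\gamma i}\ge0 .
$$
Add one index for each $\gamma$, called a *gate*, and then the *observed* indices $a=1,\dots,m$. The new entries are zero except for
$$
\Phi_{\gamma i}^2=\frac3{2\varepsilon}\lambda_{\gamma i}e^{t_i^\varepsilon},\qquad \Phi_{a\gamma}=\sqrt c\,e^{\tau_\gamma/2}\,\Xi_{a\gamma},\qquad\text{where }\tau_\gamma=\frac3{2\varepsilon}\sum_i\lambda_{\gamma i}.
$$
Here $i$ runs over the sensors, and $t_i^\varepsilon$ is the corresponding component of $w^\varepsilon$. The new indices do not affect the core.

If the core state is in $\mathcal K$ and $G_{\gamma i}=0$ for all sensors, then (4) and (7) give
$$
G'_{\gamma\gamma}=\frac3{2\varepsilon}\sum_i\lambda_{\gamma i}e^{-(t_i-t_i^\varepsilon)}=\tau_\gamma-\lambda_\gamma(\xi)+O(\eta_2+\varepsilon).\tag{13}
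$$
If all $G_{a\gamma}=0$, then
$$
(G'_{aa}+G'_{bb}-2G'_{ab})/c=\sum_\gamma(\Xi_{a\gamma}-\Xi_{b\gamma})^2e^{\tau_\gamma-G_{\gamma\gamma}} .\tag{14}
$$

**Robustness.** Outside the core block, $S_\Phi$ depends only on $G_{ss}$, on the $G_{\gamma\gamma}$, and on
$$
G_{js},\quad G_{ss'},\quad G_{s's'},\quad G_{\gamma i}\ (i\text{ a sensor}),\quad G_{a\gamma}.\tag{15}
$$
For each entry in (15), the two corresponding rows of $\Phi$ have disjoint supports. These entries of $S_\Phi(G)$ therefore vanish for every $G$.

Define a compact set $\mathcal K^+$ by the following conditions:

- the core block lies in $\mathcal K$;
- the entries (15) lie in $[-1,1]$, and $G_{ss}\in[e^{-6}\Theta,e^6\Theta]$;
- $|G_{\gamma\gamma}|\le R_1$, and all remaining entries are bounded by $R_2$.

Choose $\Theta$, $R_1$ and $R_2$ large, in this order. Then $S_\Phi$ maps $\mathcal K^+$ into its interior, the exact orbit lies in this interior at time $n_1$, and $|z'-z-\varepsilon F(z)|<\delta\varepsilon$ on $\mathcal K^+$.

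Start from any $G\in\mathcal K^+$. The first step makes the entries (15) vanish, so (13) applies in the second step and (14) in the third. Meanwhile $z$ moves by $O(\varepsilon)$. By (11) and Lemma 3.4, $S_\Phi^3(G)$ satisfies the last inequality in (2), provided that $\eta$, $\eta_2$ and $\varepsilon$ were chosen small enough.

Put $n_0=n_1+3$. We have obtained finitely many strict conditions. Each concerns a bounded number of steps from a compact set, with $z^0$ ranging over the compact set $B$. All of them therefore survive errors of some size $\varkappa>0$ in each step. $\square$

### 3.5 Construction of the data

*Proof of Theorem 3.1.* Take $\Phi(0)$ from Proposition 3.6. Replace the observed indices by a single index $*$, whose column is zero and whose row is $1$ on the gates and $0$ elsewhere. This matrix is attainable: start from the core and use Lemma 3.3 to add $s$, $s'$, the gates and $*$, in this order. Approximate it by admissible matrices $\mu_i\nu_le^{\Gamma_{il}}$. We modify these in two ways.

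First, for general $z^0$, add $\log\big(\Phi_{js}(z^0)/\Phi_{js}(0)\big)$ to $\Gamma_{js}$ and $\Gamma_{sj}$ for every unit $j$. By (12) this perturbation has norm $O(\varepsilon)$, which we may assume is less than $1$. So $\Gamma$ remains positive definite. A Cholesky factorization with $s$ as the last index gives $\Gamma_{il}=2\mathbf a_i\cdot\mathbf a_l$, where only $\mathbf a_s$ depends on $z^0$. This vector moves continuously and has constant length.

Second, replace $*$ by $m$ copies $a=1,\dots,m$, and set $\nu_a=0$. Place $Y$ in an affine hyperplane of $\mathbb R^m$ that misses the origin, so that the $y_a$ are linearly independent. Choose $y_\gamma\in\mathbb R^m$ with $2y_a\cdot y_\gamma=\log\Phi_{a\gamma}$ for all $a$. Append $y_a$ to the vector of copy $a$, append $y_\gamma$ to the vector of gate $\gamma$, and append $0$ to all other vectors. This multiplies by fixed factors the entries whose two indices are both gates or observed. In the limit, the only nonzero entries among these are those in positions $(a,\gamma)$.

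The modified matrices have the form required in Lemma 3.2, and they converge to $\Phi(z^0)$ uniformly in $z^0$. Taking a close approximant and then a large $R$, we obtain weighted sites with
$$
\|T-S_{\Phi(z^0)}\|<\varkappa/2\quad\text{on }\mathcal G,\ \text{for all }z^0\in B.\tag{16}
$$
Only $x_s$ depends on $z^0$, and the weights do not. The sites $x_a$ differ only in the appended coordinates, so they form an isometric copy of $Y$. Their weights are zero, and all other weights are positive.

The map $T$ is continuous in the weights and invariant under their common scaling. We may therefore make the positive weights rational, scale them to large integers, and give each $x_a$ weight one, while keeping (16). By induction, the Gram matrices of the iterates for this data set satisfy (10). Proposition 3.6 completes the proof. $\square$

## 4 Generalizations

### 4.1 Open sets of data

Repeated points could in principle be unstable, so that an arbitrarily small separation of the copies destroys the dynamics. This does not happen.

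**Theorem 4.1.** *The data set in Theorem 3.1 can be chosen so that $|z_{n_0}-z^0|<\delta$ and (2) persist under all sufficiently small perturbations of $c$ and of the individual data points. Here $y_a$ is replaced by its perturbation, and the perturbed points may all be distinct.*

*Proof.* We first bound the amplification of differences between copies. For the unperturbed sites put $K_{ll'}=c(P_{ll'}-P_{ol'})/\pi_{l'}$. For each site $i$, define the nonnegative matrix
$$
J^i_{ll'}=\max_{G\in\mathcal K^+}\,2P_{il'}\Big|K_{ll'}-\sum_{l''}P_{il''}K_{ll''}\Big| .
$$
We claim that the construction can be made so that every $J^i$ has spectral radius less than one.

Row $o$ of $J^i$ vanishes, so we may delete the index $o$. In the limits taken in Section 3.5 we have $P_{il'}\to0$ for $l'\ne o$, and the inner sum stays bounded. As in Lemma 3.2, the remaining entries therefore tend to
$$
\max_{G\in\mathcal K^+}2\Phi_{il'}\Phi_{ll'}e^{2G_{il'}+2G_{ll'}-G_{l'l'}},
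$$
where $\Phi_{ol'}=0$. Such an entry is nonzero only if $\Phi_{ll'}\ne0$.

All directed cycles in the support of $\Phi$ consist of units and relays, so only that block affects the spectral radius. The block vanishes if $i$ is outside the core. If $i$ is in the core, let $\varepsilon\to0$, so that $\mathcal K$ shrinks to $(\bar u,\bar w)$. In the limit only the columns of units remain, and the block of units is diagonal. Its nonzero entries are $2\bar u_j=\frac23$ if $i$ is a unit, and $2\bar v_{ij}\le\frac12$ if $i$ is a link. The claim follows from continuity of the spectral radius.

Choose positive vectors $\varpi^i$ and $\vartheta<1$ with $J^i\varpi^i\le\vartheta\varpi^i$. Now perturb the points and $c$ by at most $\varsigma$, and let $X_i$ consist of the perturbed copies of site $i$. Apply (3) with every point as a separate site, taking one point of $X_o$ as the origin. Let $\bar G$ be the submatrix of $G$ on one representative of each class, and define the spread
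$$
\operatorname{sp}(G)=\max\big\{|G_{xy}-G_{x'y}|/\varpi^i_l:\ x,x'\in X_i,\ y\in X_l\big\}.
$$
We have
$$
T(G)_{xy}-T(G)_{x'y}=\sum_{y'}(P_{xy'}-P_{x'y'})K_{yy'},\qquad P_{xy'}\propto b_{y'}e^{2(x\cdot y'+G_{xy'})}.
$$
Apply the mean value theorem to the vector of exponents, keeping $b$ and $K$ fixed. When $\varsigma=\operatorname{sp}(G)=0$, the absolute values of the partial derivatives, summed over $y'\in X_{l'}$, are at most $J^i_{ll'}$. By continuity, if $\bar G\in\mathcal K^+$ and $\operatorname{sp}(G)\le\eta_3$, with $\eta_3$ and $\varsigma$ small, then
$$
\operatorname{sp}(T(G))\le\tfrac{1+\vartheta}2\operatorname{sp}(G)+O(\varsigma),\qquad \big\|\overline{T(G)}-S_\Phi(\bar G)\big\|\le\varkappa .
$$
Fix $\eta_3$, and then take $\varsigma$ small. Up to time $n_1$, continuity shows that the spread is at most $\eta_3$ and that $\bar G_n$ satisfies (10). The last display extends both statements to all times by induction. Proposition 3.6 now applies. $\square$

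The prior in [12] may include a density normalization with exponent $\alpha\ge0$. For fixed $z^0$, the existence statement of Theorem 3.1 and Theorem 4.1 hold for every such $\alpha$. Indeed, multiplicities $N_i$ then give the weights $N_i/(kN)_i^\alpha$. Brouwer's theorem, applied to the normalized map $N\mapsto\omega\,(kN)^\alpha$ on the simplex, shows that any positive weight vector $\omega$ arises in this way up to scale. It remains to approximate $N$ by a rational vector.

### 4.2 A vanishing fraction of added points

In Theorem 3.1 the added points far outnumber $Y$. For noisy high dimensional clusters the proportion can be reversed. The *cloud* of $y_a$ consists of the $Q$ points
$$
y_a+\big(\tfrac29\log Q\big)^{1/2}\mathbf e_{a,i},\qquad i=1,\dots,Q,
$$
where the $\mathbf e_{a,i}$ are orthonormal vectors in new dimensions.

**Theorem 4.2.** *Fix $c>0$ and a task. For all large $Q$, one can add $O(Q^{8/9})$ points to the $m$ clouds so that $|z_{n_0}-z^0|<\delta$ and (2) hold with $y_a,y_b$ replaced by arbitrary points of their clouds. The case $a=b$ is included.*

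*Proof.* Take the sites of Section 3.5, with weight zero at the $x_a$ and integer weights elsewhere, satisfying (16). Call their map $T_0$. Multiply the integer weights by $\lceil Q^{8/9}\rceil$, and replace each $x_a$ by its cloud. In (3), divide all weights by $\lceil Q^{8/9}\rceil$.

For a state with bounded entries, a cloud point $x$ has $b_x=O(Q^{-10/9})$ and $\rho_{xx}=O(Q^{4/9})$. All other values of $\rho$ are bounded, and the $d_i$ are bounded below. The cloud points therefore contribute
$$
O\big(Q\cdot Q^{-10/9}+Q^{-10/9}Q^{8/9}\big)=O(Q^{-1/9})
$$
to each of the sums defining $d_i$, $Z$ and $T$.

By symmetry, an entry of $G_n$ between a cloud point and an added point depends on the former only through its cloud. Let $\bar G_n$ be the submatrix obtained by keeping one point of each cloud. Then every entry of $G_{n+1}$ is within $O(Q^{-1/9})$ of the corresponding entry of $T_0(\bar G_n)$. By induction, the entries stay bounded and $\bar G_n$ satisfies (10), for every choice of representatives. Two points of the same cloud are at squared diffusion distance $O(Q^{-1/9})$. $\square$

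### 4.3 The doubly stochastic normalization

In the variant of [12, Section 4.1], $p_0$ and $p_{n+1}$ are the symmetric doubly stochastic scalings of $k$ and of the entrywise product $k\,e^{-cL_{p_n}}$. The stationary distribution is now fixed, which removes the mechanism (7). A related difference between the two normalizations is known for attention dynamics [13]. For comparison, we apply the concave-convex argument of [16] to the objective found in [12].

**Proposition 4.3.** *For every finite data set with the Gaussian kernel and every $c>0$, the doubly stochastic iteration converges.*

*Proof.* Let $c'=c|X|$. Then $p_{n+1}$ is the symmetric scaling of the matrix with entries $k(x,y)\exp(2c'(p_n^2)_{xy})$, where $p_n^2$ is the matrix square. It is positive semidefinite by the Schur product theorem. It also minimizes $\sum p\log(p/k)-2c'\langle p_n^2,p\rangle$ over symmetric doubly stochastic matrices, and this function is $1$-strongly convex there.

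The function $\operatorname{tr}p^3$ is convex on positive semidefinite matrices. Hence
$$
\mathcal E(p)=\sum p\log(p/k)-\tfrac{2c'}3\operatorname{tr}p^3
$$
satisfies $\mathcal E(p_n)-\mathcal E(p_{n+1})\ge\frac12\|p_{n+1}-p_n\|_F^2$. Its gradient along the constraints at $p_{n+1}$ is the projection of $2c'(p_n^2-p_{n+1}^2)$, which has norm at most $4c'\|p_{n+1}-p_n\|_F$.

Since scaling is continuous on positive matrices, the iterates stay in a compact set of positive matrices, near which $\mathcal E$ is real analytic. For an analytic function, a sequence in a compact set that satisfies these two inequalities converges [1, Theorem 2.9]. $\square$

## 5 Examples

Fix $\delta_0\in(0,1)$. We say that $p$ *displays* a partition of $Y$ if $L_p<\delta_0$ within its blocks and $L_p>1/\delta_0$ between them. A partition is represented by the configuration that collapses each block to a point and puts different blocks at squared distance $2/\delta_0$.

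### 5.1 Clusterings that rotate forever

**Corollary 5.1.** *Let $c>0$, let $Y$ be affinely independent, and fix a finite list of partitions of $Y$. There is a data set containing $Y$ such that, for it and all its sufficiently small perturbations, the iteration (1) displays these partitions in cyclic order infinitely often. For these data sets $p_{n+1}-p_n$ does not tend to zero. Moreover, no continuous function $\mathcal E$ on the positive stochastic matrices satisfies $\mathcal E(f(p))<\mathcal E(p)$ whenever $f(p)\ne p$.*

*Proof.* On the disc of radius $2$ in $\mathbb C$ take
$$
F(z)=(\mathrm i+1-|z|^2)z,\qquad z^0=1.
$$
Let $\Xi$ represent the given partitions on consecutive disjoint sectors of the annulus $0.9\le|z|\le1.1$. Apply Theorems 3.1 and 4.1. For small $\delta$, the sequence $z_n$ stays in the annulus, and its argument increases by between $\varepsilon/2$ and $2\varepsilon$ in each step. This proves the first two statements.

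The $G_n$ are bounded, so the $p_n$ stay in a compact set of positive matrices. If $\mathcal E$ existed, it would be constant on the set of their limit points. Every limit point would then be fixed by $f$, which forces $p_{n+1}-p_n\to0$. $\square$

### 5.2 Arbitrary sequences of clusterings

**Corollary 5.2.** *Let $c>0$ and let $Y$ be affinely independent. There is a continuous path of data sets $X_t\supset Y$, $t\in[0,1]$, along which only one repeated point moves, with the following property. For every infinite sequence $\mathcal P_0,\mathcal P_1,\dots$ of partitions of $Y$, there is a $t$ such that the iteration (1) on $X_t$ displays $\mathcal P_0,\mathcal P_1,\dots$ at increasing times with bounded gaps.*

*Proof.* Number the partitions $1,\dots,J$, and let $\phi(u)=(J+1)\sin2\pi u$. We use a clock with two phases, as in [2]. For $z=(\zeta,u,v)\in\mathbb C\times\mathbb R^2$ let
$$
\dot\zeta=(\mathrm i+1-|\zeta|^2)\zeta,\qquad \dot v=\lambda(\operatorname{Im}\zeta)_+(\phi(u)-v),\qquad \dot u=\lambda(\operatorname{Im}\zeta)_-(v-u),
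$$
where the subscripts denote positive and negative parts. A solution starting with $\zeta=1$ and $|u|,|v|\le J+2$ keeps these bounds on $u$ and $v$. At time $2\pi$, both are within $4(J+2)e^{-2\lambda}$ of $\phi(u(0))$. Choose $\lambda$ so that this is less than $1/8$.

Modify the field far from these solutions so that it is Lipschitz and points into a large ball. Let $\Xi$ depend only on $u$, and let it represent partition $j$ when $|u-j|\le1/3$. Apply Theorem 3.1 with $z^0=(1,(J+1)t,0)$. Interpolating the $z_n$ linearly with time step $\varepsilon$ gives curves that depend continuously on $t$ and satisfy $|\dot z-F(z)|=O(\delta)$.

Let $\Sigma=\{|\zeta-1|\le\eta,\ |u|,|v|\le J+2\}$. Take $\eta$ small, and then $\delta$ small. By Gronwall's inequality, a curve starting in $\Sigma$ crosses the half-line $\zeta>0$ exactly once between times $\pi$ and $3\pi$, and it does so transversally. Since the unit circle is attracting, the crossing point lies in $\Sigma$ again.

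Let $u_0(t)$ be the initial value of $u$, and $u_1(t),u_2(t),\dots$ its values at the successive crossings. These functions are continuous, and
$$
|u_{i+1}(t)-\phi(u_i(t))|<\tfrac14 .
$$
Put $I_j=[j-\frac14,j+\frac14]$. The range of $u_0$ contains every $I_j$. Suppose that $u_i$ maps a closed interval onto some $I_j$. Since $\phi(j\pm\frac14)=\pm(J+1)$, the image of that interval under $u_{i+1}$ contains every $I_{j'}$. So for each $j'$, some closed subinterval is mapped onto $I_{j'}$ by $u_{i+1}$.

Any prescribed sequence of partitions thus determines nested closed intervals. Take $t$ in their intersection. By (2), the iterate nearest to the $i$th crossing displays $\mathcal P_i$, and the gaps are at most $3\pi/\varepsilon+1$. $\square$

### 5.3 Comparison with earlier results and discussion

The convergence statement in [12] fixes the data and then takes $c$ small. Our results fix $c$ first, so the two are compatible. They show that no positive $c$ is safe for all data, even with a Gaussian prior, the proposed initialization and points in general position. This differs from blurring mean shift and diffusion condensation, which converge under general conditions on the kernel [3, 8].

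The construction has two limitations. The number of points and the dimension depend on the task and are very large. Also, almost all stationary mass sits at the hub. The displayed partitions are therefore clusters in the diffusion coordinates, which is what a subsequent clustering or visualization step receives, but they are not metastable sets of the chain. We make no claim about how often such behavior occurs in measured data.

## 6 Future work

It remains open whether universality holds in a fixed ambient dimension, or when the stationary distributions stay within a bounded factor of the uniform one. A version of Theorem 3.1 with polynomial size bounds would address the computational complexity of predicting the output. It would also be useful to know whether a partial balancing of the kernel, such as a few Sinkhorn steps per iteration, is enough to restore convergence.

## References

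[1] H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* 137, 2013.

[2] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoretical Computer Science* 138, 1995.

[3] Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 17, 1995.

[4] R. R. Coifman and S. Lafon. Diffusion maps. *Applied and Computational Harmonic Analysis* 21, 2006.

[5] S. van Dongen. Graph clustering via a discrete uncoupling process. *SIAM Journal on Matrix Analysis and Applications* 30, 2008.

[6] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.

[7] F. C. Hoppensteadt and E. M. Izhikevich. *Weakly Connected Neural Networks*. Springer, 1997.

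[8] G. Huguet et al. Time-inhomogeneous diffusion geometry and topology. *SIAM Journal on Mathematics of Data Science* 5, 2023.

[9] B. Kovács, S. Kojaku, G. Palla and S. Fortunato. Iterative embedding and reweighting of complex networks reveals community structure. arXiv:2402.10813, 2024.

[10] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.

[11] P. Poláčik. High-dimensional ω-limit sets and chaos in scalar parabolic equations. *Journal of Differential Equations* 119, 1995.

[12] M. Ryner and J. Karlsson. Orthogonalization of data via Gromov-Wasserstein type feedback for clustering and visualization. arXiv:2207.12279, 2022.

[13] M. E. Sander, P. Ablin, M. Blondel and G. Peyré. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*, 2022.

[14] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.

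[15] S. A. Vakulenko. Dissipative systems generating any structurally stable chaos. *Advances in Differential Equations* 5, 2000.

[16] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation* 15, 2003.
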